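# α-LoRA at Every Rank: Exact Test Laws for Row-wise Rescaling with a Low-Rank Adapter

Claude

*Autonomous unpublished manuscript*

## Abstract

α-LoRA (El Firdoussi et al., 2025) rescales each row of a frozen layer and then trains a low-rank adapter. Its main theorem concerns one output, a scalar $\alpha$ and isotropic Gaussian noise, so neither the rank constraint nor the row-wise scaling plays a role in it. We extend that theorem to the method itself. For a linear layer with $K$ outputs, where $K$ may grow as fast as the sample size, we derive the asymptotic law of the decision functions for any rank $r$ and any bounded scaling vector, under sub-Gaussian noise with general covariance. No spectral gap is needed when $K\to\infty$. For equally aligned tasks, the optimal scalar scaling is an explicit linear fractional function of $r/K$. Using the full-rank optimum at a lower rank can be worse than not fine-tuning, and a non-constant scaling can beat every scalar even when the tasks are statistically identical.

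## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022) specializes a pre-trained layer $\tilde W$ by adding a trainable matrix $AB$ of rank at most $r$. El Firdoussi et al. (2025) proposed the update $\mathrm{diag}(\boldsymbol\alpha)\tilde W+AB$ and motivated it with Random Matrix Theory (RMT). Their Theorem 4.2 gives the limiting Gaussian law of a fine-tuned binary ridge classifier, and their Theorem 4.4 gives the best scalar $\alpha$.

A binary classifier has one row, so its adapter is unconstrained. With several rows, the outputs compete for $r$ directions. The selected directions depend on the data and on $\boldsymbol\alpha$, and they remain random in the limit. In this paper we determine what this selection does to the test performance.

**Summary of contributions.**

1. We obtain the law of the decision functions of α-LoRA with $K$ outputs, rank $r$, vector scaling, general covariance and non-Gaussian noise (Theorem 4.2).
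2. For $K$ tasks drawn from the original model, we give the law and the optimal scalar scaling in closed form (Theorems 4.5 and 4.6). The case $K=r=1$ recovers the two earlier theorems and corrects one coefficient in them.
3. We show that the rank constraint alone can make row-wise scaling strictly better than scalar scaling (Proposition 4.7 and Section 5).

## 2 Related work

**Transfer learning in high dimensions.** The closest work is El Firdoussi et al. (2025), whose appendix also treats arbitrary source vectors and several sources. Zhang, Auddy and Lee (2025) and Zhang, Fan, Luo and Hu (2026) optimize the weights of source and target discriminant directions under non-isotropic covariances. Boharon and Dar (2026) study regression from several pre-trained models. These analyses have a single target output. For a single output, describing the test score as a fixed projection plus independent Gaussian noise goes back to work on the failure of Gaussian universality (Mai and Liao, 2024; Yaakoubi et al., 2026).

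**Low-rank adapters and reduced-rank regression.** Zeng and Lee (2024) and Rushka and Klabjan (2026) relate the rank of LoRA to approximation error. Duranthon et al. (2026) derive high-dimensional formulas for LoRA in a solvable attention model. Our adapter is a reduced-rank ridge estimator, whose closed form is classical (Izenman, 1975; Mukherjee and Zhu, 2011). Bunea et al. (2011) prove oracle inequalities for reduced-rank regression. Kargin (2015), Mergny and Zdeborová (2025) and Léger and Chatelain (2025) give spectral limits in related models with signals of fixed rank. We know of no earlier result giving the test law of reduced-rank ridge for arbitrary signal and adapter ranks.

**Random matrix tools.** We use the leave-one-out method for deterministic equivalents (Hachem et al., 2007). Quantitative two-resolvent results for sample covariance matrices appear in Stark and Dörnemann (2026), and Green and Romanov (2025) use such products to analyze principal component regression. We borrow linearization and tensor enlargement from free probability (Haagerup and Thorbjørnsen, 2005; Bandeira et al., 2023). Our eigenvalue density bound adapts an argument of Erdős, Schlein and Yau (2009).

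## 3 Problem setting and Background

### 3.1 Theoretical Setting

**Pre-training phase.** The base layer $\tilde W\in\mathbb R^{K\times p}$ may come from any procedure independent of the target data. We treat it as deterministic until Assumption 4.4, where it becomes a ridge fit on source data.

**Fine-tuning phase.** We observe $n$ i.i.d. copies of $(x,y)$, stored as the columns of $X$ and $Y$, where
$$x=My+\Sigma^{1/2}z,\qquad y\sim\mathrm{Unif}\{\pm1\}^K,\qquad M\in\mathbb R^{p\times K}.$$
The noise $z$ is independent of $y$ and has independent centered entries of variance one. Set $W_0=\mathrm{diag}(\boldsymbol\alpha)\tilde W$. For $1\le r\le K$, the fine-tuned layer is $W=W_0+D$ with
$$D\in\operatorname*{arg\,min}_{\operatorname{rank}D\le r}\ \frac1n\|Y-(W_0+D)X\|_F^2+\gamma\|D\|_F^2 .$$
Its $k$-th row $w_k$ predicts $y_k$ by the sign of $w_k^\top x$. For $K=1$ this is the objective of El Firdoussi et al. (2025).

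Let $y^\circ=y-W_0x$. Let $S$ be the sample second-moment matrix of $(x,y^\circ)$ and $C=\mathbb ES$. Block index 1 refers to $x$ and block index 2 to $y^\circ$, so $C_{11}=\Sigma+MM^\top$. Define
$$Q=(S_{11}+\gamma I)^{-1},\qquad \Delta=S_{21}Q,\qquad H=S_{21}QS_{12}.$$
Up to a constant, the objective is $\|(D-\Delta)Q^{-1/2}\|_F^2$. By the Eckart–Young theorem,
$$W=W_0+P\Delta,\tag{1}$$
where $P$ projects onto $r$ leading eigenvectors of $H$. Ties may be broken arbitrarily.

**Remark 3.1 (About the rank constraint).** The matrix $H$ fluctuates at the scale
$$\sigma=\sqrt{K/n}.$$
Similar tasks produce eigenvalues closer together than $\sigma$, and then $P$ need not be close to any deterministic matrix. We therefore study $H$ at spectral resolution $\varepsilon\sigma$ for small $\varepsilon$.

### 3.2 RMT Background

Let $\delta\ge0$ be the unique solution of
$$\frac{\delta}{1+\delta}=\frac1n\operatorname{Tr}C_{11}(C_{11}+\kappa I)^{-1},\qquad\kappa=\gamma(1+\delta).\tag{2}$$
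Put $h=1-\frac1n\operatorname{Tr}C_{11}^2(C_{11}+\kappa I)^{-2}$ and
$$\bar\Delta=C_{21}(C_{11}+\kappa I)^{-1},\qquad \bar H=\frac{\delta C_{22}+\bar\Delta C_{12}}{1+\delta},\qquad \bar\Sigma=\frac{1-h}{h}\operatorname{Cov}(y^\circ-\bar\Delta x).$$

These quantities describe the full-rank adapter. To handle $P$, take $\zeta\in\mathbb C\setminus\mathbb R$ and consider
$$G(\zeta)=\begin{pmatrix}S_{11}+\gamma I&S_{12}\\ S_{21}&\zeta I\end{pmatrix}^{-1}=\begin{pmatrix}Q&0\\0&0\end{pmatrix}+V^\top(\zeta-H)^{-1}V,\qquad V=(-\Delta,\ I_K).\tag{3}$$
Write $\Gamma=\mathrm{diag}(\gamma I_p,\zeta I_K)$, $C_0=\mathrm{diag}(C_{11},0)$, $J=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and $E_{11}=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. For a $2\times2$ matrix $\Lambda$ and a block matrix $F$, let
$$\mathcal S[\Lambda]=(\Lambda_{ab}C_{ab})_{a,b\le2},\qquad \mathcal T[F]=\big(\tfrac1n\operatorname{Tr}F_{ab}C_{ba}\big)_{a,b\le2}.$$
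A prime on a function of $\zeta$ denotes evaluation at a second point $\zeta'$. The equivalents of $G$ and $B=GC_0G'$ are defined by two equations in $2\times2$ unknowns $\Xi$ and $\Theta$:
$$\bar G=(\Gamma+\mathcal S[\Lambda])^{-1},\qquad \Lambda=(J^{-1}+\Xi)^{-1},\qquad \Xi=\mathcal T[\bar G],\tag{4}$$
$$\bar B=\bar G\,(C_0+\mathcal S[\Lambda\Theta\Lambda'])\,\bar G',\qquad\Theta=\mathcal T[\bar B].\tag{5}$$

The next two lemmas hold for large $n$ under Assumption 4.1 below, and are proved in Appendix A. Constants, including those in $\lesssim$, depend only on the constant $L$ of that assumption. We write $\xi=O_*(a)$ if $\mathbb E\|\xi\|^j\le c_ja^j$ for every $j$. Set $v=|\operatorname{Im}\zeta|$ and $\omega=1+1/v$. For $u=(u_1,u_2)\in\mathbb R^{p+K}$, set $|u|_\zeta=\|u_1\|+\|u\|/v$.

**Lemma 3.2 (Deterministic equivalents).** *There is a constant $L_0$ such that, on $\{v\ge L_0\sigma\}$, equation (4) has a unique analytic solution with $\Xi\to\delta E_{11}$ as $v\to\infty$. For $v,v'\ge L_0\sigma$, the linear equation (5) has a unique solution, and for deterministic $u,u'$,*
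$$u^\top(G-\bar G)u'=O_*\Big(\frac{|u|_\zeta|u'|_\zeta}{\sqrt n}\Big),\qquad u^\top(B-\bar B)u'=O_*\Big(\frac{(\omega+\omega')|u|_\zeta|u'|_{\zeta'}}{\sqrt n}\Big).$$

**Lemma 3.3 (Spectral functions).** *Let $f_\zeta(\lambda)=(\zeta-\lambda)^{-1}$. There is a probability measure $\bar\phi$ on an interval $[0,L_1]$, with $L_1\lesssim1$, such that $\int f_\zeta\,d\bar\phi=\frac1K\operatorname{Tr}\bar G_{22}$. The measure $\lambda\bar\phi(d\lambda)$ has a density $\lesssim1/\sigma$. On $L^2(\lambda\bar\phi(d\lambda))$ there are a unique continuous linear map $\bar D$ and a unique continuous bilinear map $\bar D_2$ with*
$$\bar D(f_\zeta)=-\bar G_{21},\qquad \bar D_2(f_\zeta,f_{\zeta'})=\bar B_{22}.$$
*For real $f$, they satisfy $\bar D_2(f,f)\succeq\bar D(f)C_{11}\bar D(f)^\top$.*

The matrices $\bar D(f)$ and $\bar D_2(f,f)$ will be the equivalents of $f(H)\Delta$ and $f(H)\Delta C_{11}\Delta^\top f(H)$. Their values at $f=1_{(t,\infty)}$ are obtained by continuing $\bar G_{21}$ and $\bar B_{22}$ analytically and letting $\varepsilon\to0$ in
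$$f_{t,\varepsilon}(\lambda):=\frac12+\frac1\pi\arctan\frac{\lambda-t}{\varepsilon\sigma}=\frac12-\frac1{2\pi}\int_{\varepsilon\sigma}^\infty(f_{t+iv}+f_{t-iv})(\lambda)\,dv.\tag{6}$$

## 4 Main results

All parameters may depend on $n\to\infty$, subject to the following bounds.

**Assumption 4.1 (Growth rates).** For a fixed $L$:

1. $p,K\le Ln$;
2. $\|M\|,\|W_0\|\le L$ in operator norm;
3. $\gamma$ and the eigenvalues of $\Sigma$ lie in $[1/L,L]$;
4. the entries of $z$ have sub-Gaussian norm at most $L$.

Let $(x,y)$ be an independent test sample and $g_0$ an independent standard normal variable. Given a deterministic vector $\bar w_k$ and a number $\tau_k\ge0$, define
$$d_k=\max_{a=\pm1}\ \mathcal W_1\Big(\mathrm{Law}(w_k^\top x\mid W,\,y_k=a),\ \mathrm{Law}(\bar w_k^\top x+\tau_kg_0\mid y_k=a)\Big),$$
where $\mathcal W_1$ is the Wasserstein distance.

**Theorem 4.2 (Law of the rank-$r$ fine-tuned model).** *Suppose that Assumption 4.1 holds.*

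*(a) Let $K\to\infty$ at any rate and let $r$ be arbitrary. Put $t=\inf\{\theta\ge0:\bar\phi((\theta,\infty))\le r/K\}$ and $f=1_{(t,\infty)}$. Let $\bar w_k$ be the $k$-th row of $W_0+\bar D(f)$, and let*
$$\tau_k^2=\big(\bar D_2(f,f)-\bar D(f)C_{11}\bar D(f)^\top\big)_{kk}.$$
*Then $\frac1K\sum_k\mathbb E\,d_k\to0$.*

*(b) Let $K$ be arbitrary. Suppose that $r=K$, or that $\frac{\sqrt n}{K}\big(\lambda_r(\bar H)-\lambda_{r+1}(\bar H)\big)\to\infty$. Let $\bar P$ project onto the $r$ leading eigenvectors of $\bar H$. Let $\bar w_k$ be the $k$-th row of $W_0+\bar P\bar\Delta$, and let $\tau_k^2=(\bar P\bar\Sigma\bar P)_{kk}$. Then $\max_k\mathbb E\,d_k\to0$.*

Thus the randomness of training, including that of the selected subspace, acts on each output as additive Gaussian noise. The term $\bar w_k^\top x$ need not be Gaussian.

**Proposition 4.3 (Asymptotic test accuracy).** *In either case of Theorem 4.2, suppose that $z$ is Gaussian and that $\min_k(\|\bar w_k\|+\tau_k)$ is bounded away from zero. Then the accuracy $\mathcal A_{\rm test}=\frac1K\sum_k\mathbb P(y_kw_k^\top x>0\mid W)$ satisfies*
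$$\mathcal A_{\rm test}-\frac1K\sum_k\mathbb E_y\,\Phi\bigg(\frac{y_k\bar w_k^\top My}{\sqrt{\bar w_k^\top\Sigma\bar w_k+\tau_k^2}}\bigg)\to0\quad\text{in }L^1,$$
*where $\Phi$ is the standard normal distribution function.*

We now turn to $K$ orthogonal copies of the original transfer problem, for which the formulas become explicit.

**Assumption 4.4 (Equally aligned tasks).** The noise is $\mathcal N(0,I_p)$. The base layer is the ridge fit, with penalty $\tilde\gamma$, on $N$ source samples $\tilde x=\tilde M\tilde y+\tilde z$ of the same type. For fixed $s,\tilde s,\gamma,\tilde\gamma>0$ and $\beta\in\mathbb R$,
$$\tilde M^\top\tilde M=\tilde sI_K,\qquad M^\top M=sI_K,\qquad\tilde M^\top M=\beta\tilde sI_K.$$
Moreover $p/n\to\eta<\infty$, $p/N\to\tilde\eta<\infty$, $K=o(\min(n,N))$ and $r/K\to\rho\in(0,1]$.

Under this assumption we use $\delta,\kappa,h$ for their limits:
$$\delta=\frac{\eta-\gamma-1+\sqrt{(\eta-\gamma-1)^2+4\eta\gamma}}{2\gamma},\qquad\kappa=\gamma(1+\delta),\qquad h=1-\frac{\eta}{(1+\kappa)^2}.$$
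Define $\tilde\kappa,\tilde h$ in the same way from $\tilde\eta,\tilde\gamma$, and set
$$\lambda_Q=s+1+\kappa,\qquad\lambda_R=\tilde s+1+\tilde\kappa,\qquad b=\frac{\beta\tilde s}{\lambda_R},\qquad q=\frac{\tilde s+\tilde\eta}{\tilde h\lambda_R^2}.$$
Finally, let $m_\alpha=(s+\alpha\kappa b)/\lambda_Q$ and $\nu_\alpha=T_1+\alpha T_2+\alpha^2T_3$, where
$$T_1=\frac{hs^2+s+\eta}{h\lambda_Q^2},\qquad T_2=\frac{2\kappa b}{\lambda_Q}\Big(1-\frac{\kappa}{h\lambda_Q}\Big),\qquad T_3=\frac{\kappa^2}{h}\Big(\frac{(1+s)b^2}{s\lambda_Q^2}+\frac{q-b^2/s}{(1+\kappa)^2}\Big).$$

**Theorem 4.5 (Gaussianity at relative rank $\rho$).** *Let Assumption 4.4 hold and let $\boldsymbol\alpha=(\alpha,\dots,\alpha)$ with $\alpha$ fixed. Suppose either that $r=K$, or that $K\to\infty$ and $\eta>0$. Put*
$$m=\rho\,m_\alpha+(1-\rho)\,\alpha b,\qquad \nu=\rho\,\nu_\alpha+(1-\rho)\,\alpha^2(q+b^2).$$
*Then for $a=\pm1$,*
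$$\frac1K\sum_k\mathbb E\,\mathcal W_1\Big(\mathrm{Law}(w_k^\top x\mid W,\,y_k=a),\ \mathcal N(am,\nu-m^2)\Big)\to0.$$
*If $\nu>m^2$, which always holds for $\eta>0$, then $\mathcal A_{\rm test}\to\mathcal A(\alpha,\rho):=\Phi\big(m/\sqrt{\nu-m^2}\big)$ in $L^1$.*

For $K=r=1$ this is Theorem 4.2 of El Firdoussi et al. (2025), with one correction. Their $m_\alpha,T_1,T_2$ agree with ours. Their stated $T_3$ amounts to replacing $q$, the limit of $\|\tilde w\|^2$, by $\frac{\tilde s}{\lambda_R^2}\big(1+(1-\tilde h)(1-\frac{2\tilde s}{\lambda_R})\big)$. This is exact for $\tilde\eta=0$. For $\tilde\eta>0$ it vanishes as $\tilde s\to0$, whereas $q$ does not. Our $T_3$ agrees with the formula in their Appendix C for a fixed source vector.

**Theorem 4.6 (Optimal $\alpha$ at relative rank $\rho$).** *For $\eta>0$, the function $\mathcal A(\cdot,\rho)$ has the unique maximizer*
$$\alpha^\star(\rho)=b\,\frac{\rho A_1+(1-\rho)A_0}{\rho A_1'+(1-\rho)A_0'},$$
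*where*
$$A_1=\frac{\kappa\eta}{h\lambda_Q(1+\kappa)},\qquad A_0=\lambda_QT_1,$$
$$A_1'=\frac{\kappa^2\,(sq-b^2+\eta b^2/\lambda_Q)}{h(1+\kappa)^2},\qquad A_0'=sq-b^2+\frac{b^2}{\lambda_Q}\Big((s+1)^2+\frac{\kappa^2(1-h)}{h}\Big).$$

A scalar scaling spreads the rank evenly over the outputs. A vector scaling can instead assign it to chosen outputs.

**Proposition 4.7 (Row-wise scaling allocates the rank).** *Let Assumption 4.4 hold with $\eta>0$, $\beta\ne0$ and $\rho<1$. For every $\varepsilon>0$, there is a scaling vector taking two values whose limiting accuracy is at least*
$$\rho\,\mathcal A(\alpha^\star(1),1)+(1-\rho)\,\Phi(|b|/\sqrt q)-\varepsilon.$$

## 5 A worked example

Take $s=\tilde s=1$, $\beta=1/\sqrt2$, $\eta=1/4$, $\tilde\eta=0$, $\gamma=45/16$ and $\tilde\gamma=1$, with $K\to\infty$. Then $\kappa=3$, $h=63/64$, $b=1/(3\sqrt2)$ and $q=1/9$. The table evaluates the formulas above; it is not a simulation.

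| Scaling | $r/K$ | Limiting accuracy |
|---|---|---|
| Base layer, no adapter | 0 | 76.0% |
| Full-rank optimum $\alpha^\star(1)\approx0.27$ | 1/2 | 75.9% |
| Best scalar $\alpha^\star(1/2)\approx0.86$ | 1/2 | 78.3% |
| Two-valued vector (Proposition 4.7) | 1/2 | 78.9% |
| Full-rank optimum $\alpha^\star(1)$ | 1 | 81.7% |

At half rank, the full-rank optimum loses the whole benefit of fine-tuning. At the same rank and penalty, a two-valued vector beats every scalar, although the tasks are exchangeable.

## 6 Conclusion and limitations

We characterized the decision functions of α-LoRA in the presence of a rank constraint and a vector scaling, and found that the best scaling depends on the rank.

Theorem 4.2(a) averages over outputs, so for $r=o(K)$ it does not describe the few rows that may change substantially. Part (b) describes every row but needs a gap when $r<K$. Bounded $K$ without such a gap is not covered. The closed form for $\alpha^\star(\rho)$ needs $K=o(n)$ and involves population quantities. Finally, we study global minimizers for a linear layer, with the penalty placed on the product $AB$ and not on its factors.

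# Appendix

Appendix A proves the lemmas of Section 3. Appendix B proves Theorem 4.2 and Proposition 4.3. Appendix C treats equally aligned tasks.

**Notations.** Put $g=(z,y)$ and $\Upsilon=(\Sigma^{1/2},M)$, so that $x=\Upsilon g$. The linear map $g\mapsto(x,y^\circ)$ and its inverse have bounded norm, so $\|C\|,\|C^{-1}\|\lesssim1$. By (2), $\delta\lesssim1$ and $h\ge1/(1+\delta)$. We also use $0\preceq H\preceq S_{22}$ and $\Delta\Delta^\top\preceq H/\gamma$. A subscript $-i$ removes sample $i$ while keeping the normalization. The nuclear norm is $\|\cdot\|_*$, and $\|\mathcal T[F]\|\lesssim\|F\|_*/n$.

## A Useful results

### A.1 General lemmas

**Lemma A.1 (Standard inequalities).**

1. *For deterministic $a,F$: $a^\top g=O_*(\|a\|)$, $\|Fg\|=O_*(\|F\|_F)$ and $g^\top Fg-\operatorname{Tr}F=O_*(\|F\|_F)$. Also $\|S\|=O_*(1)$, and $\mathbb P(\|S\|>L_1)\le2e^{-n}$ for a constant $L_1$ (Vershynin, 2018).*
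2. *If $\xi$ is a function of independent samples and $\xi_{-i}$ does not depend on sample $i$, then $\|\xi-\mathbb E\xi\|_{L^j}^2\le c_j\sum_i\|\xi-\xi_{-i}\|_{L^j}^2$ for $j\ge2$ (Burkholder's inequality).*
3. *For symmetric $H_1,H_2$, $\|f(H_1)-f(H_2)\|_F\le\operatorname{Lip}(f)\|H_1-H_2\|_F$. Their leading rank-$r$ projections satisfy $\|P_1-P_2\|_F\le2\sqrt2\,\|H_1-H_2\|_F/(\lambda_r(H_2)-\lambda_{r+1}(H_2))$ (Yu et al., 2015).*
4. *$\mathcal W_1(\mathrm{Law}(a^\top g),\mathcal N(0,\|a\|^2))\lesssim\|a\|_\infty$ (Goldstein, 2010).*

**Lemma A.2 (Gaussian replacement).** *Let $\|a\|,\|\bar a\|,\tau$ be bounded. Suppose that $\|a-\bar a\|_\infty$ and $\big|\|a\|^2-\|\bar a\|^2-\tau^2\big|$ are at most $\iota\in(0,1]$. Then, conditionally on $y_k=\pm1$, the laws of $a^\top g$ and $\bar a^\top g+\tau g_0$ are within $O(\iota^{1/4})$ in $\mathcal W_1$.*

*Proof.* Let $\mathcal J$ consist of the coordinate of $y_k$ and those $j$ with $|\bar a_j|>\sqrt\iota$. Then $|\mathcal J|\lesssim1/\iota$, so $\|(a-\bar a)_{\mathcal J}\|\lesssim\sqrt\iota$. The two sums over $\mathcal J$ therefore differ by $O(\sqrt\iota)$ in conditional $L^2$. The remaining sums are independent of $g_{\mathcal J}$ and have coefficients $O(\sqrt\iota)$. By Lemma A.1(4), each is within $O(\sqrt\iota)$ of a centered Gaussian. After adding $\tau g_0$ to the second, the variances differ by $O(\sqrt\iota)$. ∎

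### A.2 Deterministic equivalents

*Proof of Lemma 3.2.* Let $U_i=\left(\begin{smallmatrix}x_i&0\\0&y_i^\circ\end{smallmatrix}\right)\in\mathbb R^{(p+K)\times2}$. Then $G^{-1}=\Gamma+\frac1n\sum_iU_iJU_i^\top$, $\mathcal S[\Lambda]=\mathbb E\,U_i\Lambda U_i^\top$ and $\mathcal T[F]=\frac1n\mathbb E\,U_i^\top FU_i$.

**Step 1: removing a sample.** This step holds for $v\ge\varepsilon\sigma$, with constants depending on $\varepsilon$. In Steps 2–4 we use it with $\varepsilon=1$. By (3),
$$\|Gu\|=O_*(|u|_\zeta),\qquad\|G\|=O_*(\omega),\qquad\|G\|_F=O_*(\sqrt p+\sqrt K/v)=O_*(\sqrt n).\tag{7}$$
The same bounds hold for $G_{-i}$, and $\omega\lesssim\sqrt n$. Put $\Xi_i=U_i^\top G_{-i}U_i/n$ and $\Lambda_i=(J^{-1}+\Xi_i)^{-1}$. This inverse exists because $G$ and $G_{-i}$ exist. Woodbury's identity gives
$$G=G_{-i}-\tfrac1nG_{-i}U_i\Lambda_iU_i^\top G_{-i},\qquad JU_i^\top G=\Lambda_iU_i^\top G_{-i},\qquad\Lambda_i=J-\tfrac1nJU_i^\top GU_iJ.\tag{8}$$

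We have $\Delta=\Delta_{-i}+(y_i^\circ-\Delta_{-i}x_i)x_i^\top Q/n$ and $x_i^\top Qx_i/n\in[0,1]$. Thus $\Delta x_i$ is a convex combination of $\Delta_{-i}x_i$ and $y_i^\circ$, and $\|VU_i\|=O_*(\sqrt K)$. By (3) and the last identity in (8), $\Lambda_i=O_*(1+\sigma^2/v)=O_*(1)$. The first identity in (8) then gives
$$u^\top(G-G_{-i})u'=O_*\Big(\frac{|u|_\zeta|u'|_\zeta}n\Big),\qquad\|(G-G_{-i})u\|=O_*\Big(\frac{|u|_\zeta}{\sqrt n}\Big),\qquad\|G-G_{-i}\|_*=O_*(1).\tag{9}$$
By Lemma A.1(2), $G-\mathbb EG$ obeys the bound claimed for $G-\bar G$. Parts (1) and (2) of that lemma also give $\Xi_i=\hat\Xi+O_*(n^{-1/2})$, where $\hat\Xi=\mathcal T[\mathbb EG]$.

**Step 2: an approximate equation.** We have $\Lambda_1(J^{-1}+\hat\Xi)=I+O_*(n^{-1/2})$. For large $n$, some outcome has $\Lambda_1$ bounded and this error at most $1/2$. Hence $\hat\Lambda=(J^{-1}+\hat\Xi)^{-1}$ exists and is bounded, and $\Lambda_1=\hat\Lambda+O_*(n^{-1/2})$.

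Write $U=U_1$. If $F$ is independent of $U$ and $Z=O_*(a)$ is any random $2\times2$ matrix, Hölder's inequality gives
$$\|\mathbb E[UZU^\top F]u\|\lesssim a(\mathbb E\|Fu\|^2)^{1/2},\qquad\|\mathbb E[UZU^\top F]\|_F\lesssim a(\mathbb E\|F\|_F^2)^{1/2}.\tag{10}$$
The second bound follows from the first by summing squares over a basis.

Taking expectations in $G^{-1}G=I$ and using (8), we get $\Gamma\,\mathbb EG+\mathbb E[U\Lambda_1U^\top G_{-1}]=I$. By (9) and (10),
$$(\Gamma+\mathcal S[\hat\Lambda])\,\mathbb EG=I+\mathcal E,\qquad\|\mathcal Eu\|\lesssim|u|_\zeta/\sqrt n,\qquad\|\mathcal E\|_F\lesssim1.$$
For $v\ge L_0\sigma$ we have $\|\mathcal E\|\lesssim n^{-1/2}+1/L_0$, so $\|\mathcal E\|\le1/2$ when $L_0$ and $n$ are large. Thus $\hat G=(\Gamma+\mathcal S[\hat\Lambda])^{-1}$ exists. It is symmetric, so it equals $(I+\mathcal E^\top)^{-1}\mathbb EG$ and satisfies (7). Moreover $\mathbb EG-\hat G=\hat G\mathcal E$ has nuclear norm $O(\sqrt n)$. Writing $G_\Xi=(\Gamma+\mathcal S[(J^{-1}+\Xi)^{-1}])^{-1}$ and $\Psi(\Xi)=\mathcal T[G_\Xi]$, we obtain
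$$\hat\Xi=\Psi(\hat\Xi)+O(n^{-1/2}).\tag{11}$$

**Step 3: stability.** At $\Xi_\infty=\delta E_{11}$, we have $\Lambda_\infty=\frac1{1+\delta}\left(\begin{smallmatrix}1&1\\1&-\delta\end{smallmatrix}\right)$. Consider the ball of complex symmetric $\Xi$ with $\|\Xi-\Xi_\infty\|\le c_1\min(v,1)$, for a small constant $c_1$. By block inversion, $G_\Xi$ has the form (3), with matrices $Q_\Xi,\Delta_\Xi,H_\Xi$ within $O(\|\Xi-\Xi_\infty\|)$ of $(1+\delta)(C_{11}+\kappa I)^{-1}$, $\bar\Delta$ and $\bar H$. In particular $\|(\zeta-H_\Xi)^{-1}\|\le2/v$, and $G_\Xi$ satisfies (7).

For $\Xi,\Xi'$ in the balls at $\zeta,\zeta'$, define $\mathcal K[\Theta]=\mathcal T[G_\Xi\mathcal S[\Lambda\Theta\Lambda']G'_{\Xi'}]$. The rank-$K$ terms in (3) contribute $O(\sigma^2/v+\sigma^2/v'+\sigma^2/(vv'))=O(1/L_0)$ to this operator. Therefore
$$\|\mathcal K-\mathcal K_\infty\|\lesssim c_1+1/L_0,\qquad\mathcal K_\infty[\Theta]=(1-h)\Big(\sum_{a,b}\Theta_{ab}\Big)E_{11}.$$
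The inverse $(I-\mathcal K_\infty)^{-1}=I+\mathcal K_\infty/h$ is bounded. Choose $c_1$ small and then $L_0$ large. Then $(I-\mathcal K)^{-1}$ is bounded as well, so (5) is uniquely solvable.

The derivative of $\Psi$ is $\mathcal K$ with equal arguments. Also $\|\Psi(\Xi_\infty)-\Xi_\infty\|\lesssim\sigma^2/v\lesssim\min(v,1)/L_0$. Hence
$$\Xi\mapsto\Xi-(I-\mathcal K_\infty)^{-1}(\Xi-\Psi(\Xi))$$
is a $\frac12$-contraction of the ball into itself. Its fixed point $\Xi(\zeta)$ solves (4), is analytic as a locally uniform limit of iterates, and equals $\Xi_\infty+O(\sigma^2/v)$. Local uniqueness for large $v$ and the identity theorem give the stated uniqueness.

It remains to place $\hat\Xi$ in the ball. By (3), $\hat\Xi=\hat\delta E_{11}+O(\sigma^2/v)$ with $\hat\delta=\frac1n\mathbb E\operatorname{Tr}C_{11}Q$. Letting $v\to\infty$ in (11) shows that $\hat\delta$ solves (2) up to $O(n^{-1/2})$. The left side of (2) minus its right side has derivative at least $(1+\delta)^{-2}$ in $\delta$, and $0\le\hat\delta\lesssim1$. So $\hat\delta=\delta+O(n^{-1/2})$. Since $n^{-1/2}\le v/L_0$, the matrix $\hat\Xi$ lies in the ball for large $L_0$ and $n$.

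Contraction and (11) now give $\hat\Xi-\Xi(\zeta)=O(n^{-1/2})$. From $\mathbb EG-\bar G=\hat G\mathcal E+\hat G\mathcal S[\Lambda-\hat\Lambda]\bar G$ we conclude that
$$|u^\top(\mathbb EG-\bar G)u'|\lesssim|u|_\zeta|u'|_\zeta/\sqrt n,\qquad\|\mathbb EG-\bar G\|_F\lesssim\omega.\tag{12}$$
This proves the first estimate.

**Step 4: two resolvents.** Put $\Omega=\omega+\omega'$. By (7), $\|B\|_*=O_*(n)$ and $\|B\|_F=O_*(\Omega\sqrt n)$. Expanding both factors of $B$ with (8) gives
$$u^\top(B-B_{-i})u'=O_*\Big(\frac{\Omega|u|_\zeta|u'|_{\zeta'}}n\Big),\qquad\|(B-B_{-i})u'\|=O_*\Big(\frac{\Omega|u'|_{\zeta'}}{\sqrt n}\Big),\qquad\|B-B_{-i}\|_*=O_*(\Omega).$$
As in Step 1, $B-\mathbb EB$ obeys the claimed bound. Also $\Theta_1:=U^\top B_{-1}U/n=\hat\Theta+O_*(\Omega/\sqrt n)$, where $\hat\Theta=\mathcal T[\mathbb EB]=O(1)$. Taking expectations in $G^{-1}B=C_0G'$ and applying (8) twice yields
$$\Gamma\,\mathbb EB+\mathbb E[U\Lambda_1U^\top B_{-1}]=C_0\,\mathbb EG'+\mathbb E[U\Lambda_1\Theta_1\Lambda_1'U^\top G'_{-1}].$$
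Replace $\Lambda_1,\Theta_1,\Lambda_1'$ by $\Lambda,\hat\Theta,\Lambda'$ using (10), restore sample 1, and apply (12). The result is
$$\mathbb EB=\bar G(C_0+\mathcal S[\Lambda\hat\Theta\Lambda'])\bar G'+\bar G\mathcal E_2,\qquad\|\mathcal E_2u'\|\lesssim\frac{\Omega|u'|_{\zeta'}}{\sqrt n},\qquad\|\mathcal E_2\|_F\lesssim\Omega.$$
Applying $\mathcal T$ and subtracting (5) gives $(I-\mathcal K)[\hat\Theta-\Theta]=O(\Omega/\sqrt n)$. Thus $\hat\Theta-\Theta=O(\Omega/\sqrt n)$. Substituting this into the last display proves the second estimate. ∎

**Lemma A.3 (Full-rank estimates and delocalization).** *For deterministic unit vectors $u,u'\in\mathbb R^K$ and $w\in\mathbb R^p$, the quantities*
$$u^\top(\Delta-\bar\Delta)w,\qquad u^\top(H-\bar H)u',\qquad u^\top(\Delta C_{11}\Delta^\top-\bar\Delta C_{11}\bar\Delta^\top-\bar\Sigma)u'$$
*are $O_*(n^{-1/2})$. For $v\ge\varepsilon\sigma$, the vector $\psi=v\,\Upsilon^\top\Delta^\top(\zeta-H)^{-1}u$ satisfies*
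$$\mathbb E\|\psi-\mathbb E\psi\|_4^4\lesssim_\varepsilon\frac1n+\frac K{n^2v^4}\lesssim_\varepsilon\frac1K.$$
*For $\psi=\Upsilon^\top\Delta^\top u$, the bound is $O(1/n)$.*

*Proof.* Let $\zeta=iv$ and $\zeta'=iv'$ with $v,v'\to\infty$. Then $\zeta(G-\bar G)_{21}\to\bar\Delta-\Delta$ and $\zeta^2(G-\bar G)_{22}\to H-\bar H$. In (5), $\Theta\to(1+\delta)^2\frac{1-h}hE_{11}$, so $\mathcal S[\Lambda\Theta\Lambda']\to\frac{1-h}hC$. Hence $\zeta\zeta'\bar B_{22}\to\bar\Delta C_{11}\bar\Delta^\top+\bar\Sigma$, while $\zeta\zeta'B_{22}\to\Delta C_{11}\Delta^\top$. Lemma 3.2 and Fatou's lemma give the first three bounds.

Next, $\psi=-v\Upsilon^\top G_{12}u$. Let $\upsilon_j$ be the columns of $\Upsilon$, padded with zeros. We have
$$\sum_j\|G_{-1}\upsilon_j\|^4\lesssim\operatorname{Tr}\big[(G_{-1}^*G_{-1})^2\big]=O_*(n+K/v^4).$$
Conditioning on $G_{-1}$ gives the same bound for $\sum_j\|\upsilon_j^\top G_{-1}U\|^4$. Apply Lemma A.1(2) to each coordinate and use (8):
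$$\mathbb E\|\psi-\mathbb E\psi\|_4^4\lesssim n^2\,\mathbb E\|\psi-\psi_{-1}\|_4^4\lesssim_\varepsilon n^{-2}(n+K/v^4).$$
Letting $v\to\infty$ gives the last claim. ∎

### A.3 Spectral functions

*Proof of Lemma 3.3.* Fix $n$. Define an *enlarged model* with $\ell n$ samples, in which $(x,y^\circ)$ is centered Gaussian with covariance blocks $C_{ab}\otimes I_\ell$. Section A.2 used only that $(x,y^\circ)$ is a bounded linear image of independent standardized sub-Gaussian variables, so it applies here. The quantities $\sigma,\delta,h,\Xi,\Theta$ do not depend on $\ell$, and the deterministic blocks are tensored with $I_\ell$. The law is invariant under permutations of the $\ell$ copies. We identify a vector $u$ with $u\otimes e_1$.

**Construction.** In the enlarged model, consider
$$u^\top f(H)u',\qquad u^\top f(H)\Delta w,\qquad u^\top f(H)\Delta C_{11}\Delta^\top\tilde f(H)u'.\tag{13}$$
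By Lemma 3.2, these converge in $L^2$ to constants as $\ell\to\infty$ when $f,\tilde f$ lie in the span of $\{f_\zeta:v\ge L_0\sigma\}$. This span is dense in $C[0,L_1]$, since a measure annihilating it has zero Stieltjes transform. By Lemma A.1(1), the convergence extends to all bounded continuous $f,\tilde f$.

The first limit, averaged over $u=u'=e_k$, defines $\int f\,d\bar\phi$. By symmetry, $\bar\phi$ is the weak limit of the expected spectral measures of $H$. The other two limits define $\bar D(f)$ and $\bar D_2(f,\tilde f)$. Keeping only the first copy in the quadratic form $C_{11}\otimes I_\ell$ gives $\bar D_2(f,f)\succeq\bar D(f)C_{11}\bar D(f)^\top$. From $\Delta\Delta^\top\preceq H/\gamma$ we get, for real $f$,
$$\frac1K\|\bar D(f)\|_F^2+\frac1K\operatorname{Tr}\bar D_2(f,f)\lesssim\int\lambda f^2\,d\bar\phi.\tag{14}$$
By (14), Cauchy–Schwarz and density, both maps extend uniquely to $L^2(\lambda\bar\phi(d\lambda))$.

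**Density bound.** Stay in the enlarged model. Take $0<v\le\theta/2$, $\zeta=\theta+iv$ and $\mathcal I=[\theta-v,\theta+v]$. Let $\mathsf n$ count the eigenvalues of $H$ in $\mathcal I$. Let $\mathsf n_k$ count those of the minor without row and column $k$, and let the columns of $O_k$ be the corresponding eigenvectors. Interlacing gives $\mathsf n_k\ge\mathsf n-1$.

Let $\mathsf h_k$ be column $k$ of $H$ without its diagonal entry. Taking imaginary parts in the Schur complement formula gives $|((\zeta-H)^{-1})_{kk}|\le2v/\|O_k^\top\mathsf h_k\|^2$. Hence
$$\mathsf n\le2v\,|\operatorname{Im}\operatorname{Tr}(\zeta-H)^{-1}|\le4v^2\sum_k\|O_k^\top\mathsf h_k\|^{-2}.$$

Let $Y^\circ$ be the matrix of residuals, $Y^\circ_{(k)}$ the same matrix without row $k$, and $\Pi=X^\top QX/(\ell n)$. Then $O_k^\top\mathsf h_k$ is the image of row $k$ under $F/\sqrt{\ell n}$, where $F=O_k^\top Y^\circ_{(k)}\Pi/\sqrt{\ell n}$. The matrix $FY_{(k)}^{\circ\top}O_k/\sqrt{\ell n}$ is diagonal with entries at least $\theta/2$. So $FF^\top\succeq\frac{\theta^2}{4L_1}I$ whenever $\|Y^\circ_{(k)}\|^2\le L_1\ell n$.

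Given $X$ and $Y^\circ_{(k)}$, row $k$ is Gaussian with covariance at least $\lambda_{\min}(C)I$. On the event just described, $O_k^\top\mathsf h_k$ therefore has conditional covariance $\gtrsim\frac{\theta^2}{\ell n}I$. A standard Gaussian vector in dimension $j\ge3$, shifted arbitrarily, has $\mathbb E\|\cdot\|^{-2}\le1/(j-2)$. Multiply the bound on $\mathsf n$ by $(\mathsf n-3)_+\le(\mathsf n_k-2)_+$ and take expectations:
$$\mathbb E\big[\mathsf n(\mathsf n-3)_+1_{\|S\|\le L_1}\big]\lesssim v^2\ell^2Kn/\theta^2.$$
Dividing by $(\ell K)^2$ and letting $\ell\to\infty$ gives $\bar\phi((\theta-v,\theta+v))\lesssim v/(\sigma\theta)$. This is the claimed density bound. ∎

## B RMT analysis of the rank-$r$ classifier

### B.1 Test expectation and variance for a smoothed projection

**Lemma B.1.** *Let $K\to\infty$, fix $\varepsilon>0$, and let $f=f_{\theta,\varepsilon}$ for any real sequence $\theta$. Then $\frac1K\operatorname{Tr}f(H)-\int f\,d\bar\phi\to0$ in $L^1$. Put $\xi_k=(f(H)\Delta-\bar D(f))^\top e_k$. For deterministic vectors $b_k$ of uniformly bounded norm,*
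$$\frac1K\sum_k\mathbb E\Big[|b_k^\top\xi_k|+\|\Upsilon^\top\xi_k\|_\infty+\big|\big(f(H)\Delta C_{11}\Delta^\top f(H)-\bar D_2(f,f)\big)_{kk}\big|\Big]\to0.\tag{15}$$

*Proof.* For $\mu\in\mathbb C\setminus\mathbb R$ let $R_\mu=\sigma(\theta+\sigma\mu-H)^{-1}$, and set $R_\infty=I$. Consider the three forms (13) in the actual model, with unit vectors and with $R_\mu,R_{\mu'}$ in place of $f(H),\tilde f(H)$. Subtract their limits in the enlarged model.

If each of $\mu,\mu'$ is $\infty$ or has imaginary part at least $L_0$ in absolute value, these differences are $O_*(1/(\sigma\sqrt n))=O_*(K^{-1/2})$. This follows from Lemma 3.2, taking $v\to\infty$ as in Lemma A.3 for an infinite parameter.

The differences are analytic in each finite parameter and locally bounded in $L^2$, uniformly in $n$. Pair them with any sequence of random variables of unit $L^2$ norm and apply Vitali's theorem. It follows that they tend to zero in $L^2$, locally uniformly for all non-real parameters. Since the sequences of unit vectors are arbitrary, the convergence is uniform over unit vectors.

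In particular, the mean of $\Upsilon^\top\Delta^\top R_\mu u$ differs from its enlarged-model limit by $o(1)$ in Euclidean norm. By Lemma A.3, the vector itself differs from that limit by $o(1)$ in expected supremum norm.

Now fix $\vartheta>\max(1,\varepsilon)$. By (6),
$$f(H)=f_{\theta,\vartheta}(H)-\frac1{2\pi}\int_{\varepsilon<|a|<\vartheta}R_{ia}\,da.$$
Let $F$ be this expression with $f_{\theta,\vartheta}(H)$ replaced by the deterministic matrix $f_{\theta,\vartheta}(\bar H)$. Then $Fe_k$ is a bounded deterministic vector plus an integral of $R_{ia}e_k$ over a fixed bounded set away from zero. So all the conclusions hold for $F$, with its own enlarged-model limits as centerings.

The function $f_{\theta,\vartheta}$ has Lipschitz constant $1/(\pi\vartheta\sigma)$. Lemma A.3, applied entrywise, gives $\|H-\bar H\|_F=O_*(K/\sqrt n)$. By Lemma A.1(3),
$$\|F-f(H)\|_F=O_*(\sqrt K/\vartheta).$$
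The same holds in the enlarged model with $\ell K$ in place of $K$. There, by symmetry, an expected average over the first copy equals the expected average over all rows. Replacing $F$ by $f(H)$ therefore changes each averaged quantity, and its centering, by $O(1/\vartheta)$. Let $n\to\infty$ and then $\vartheta\to\infty$. ∎

### B.2 From the rank to a threshold

**Lemma B.2.** *Let $\phi$ be a sequence of deterministic probability measures on $[0,L_1]$ such that $\lambda\phi(d\lambda)$ has density $\lesssim1/\sigma$. Suppose that $\frac1K\operatorname{Tr}f_{\theta,\varepsilon}(H)-\int f_{\theta,\varepsilon}\,d\phi\to0$ in probability for every $\varepsilon>0$ and every sequence $\theta$. Put $t=\inf\{\theta\ge0:\phi((\theta,\infty))\le r/K\}$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $H$. Then for fixed $\varepsilon,\theta_0>0$,*
$$\int\lambda(1_{\lambda>t}-f_{t,\varepsilon})^2\,d\phi\lesssim\varepsilon,\qquad\frac1K\sum_{j:\lambda_j>\theta_0}\lambda_j\big(1_{j\le r}-f_{t,\varepsilon}(\lambda_j)\big)^2\lesssim\varepsilon+o_{\mathbb P}(1).$$

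*Proof.* The first bound follows from $\int_{\mathbb R}(1_{\lambda>t}-f_{t,\varepsilon})^2\,d\lambda\lesssim\varepsilon\sigma$.

Let $\phi_H$ be the spectral measure of $H$. For $\iota>0$,
$$f_{\theta+\sigma\sqrt\iota,\,\iota}-\sqrt\iota\ \le\ 1_{(\theta,\infty)}\ \le\ f_{\theta-\sigma\sqrt\iota,\,\iota}+\sqrt\iota.$$
For $\theta\ge\theta_0$ and small $\iota$, the $\phi$-integrals of the outer functions differ by $O(\sqrt\iota\,(1+1/\theta_0))$. Hence $(\phi_H-\phi)((\theta,\infty))\to0$ in probability along every sequence $\theta\ge\theta_0$. The measure $\phi$ has no atoms in $[\theta_0,\infty)$. Monotonicity and a finite grid of quantiles therefore give
$$\sup_{\theta\ge\theta_0}|(\phi_H-\phi)((\theta,\infty))|=o_{\mathbb P}(1).\tag{16}$$

If $t\ge\theta_0$, then $\phi((t,\infty))=r/K$. Otherwise $\phi((\theta_0,\infty))\le r/K$. In both cases, (16) shows that $1_{j\le r}=1_{\lambda_j>t}$ for all but $o_{\mathbb P}(K)$ indices with $\lambda_j>\theta_0$. Finally, $\lambda(1_{\lambda>t}-f_{t,\varepsilon})^2$ has uniformly bounded variation on $[\theta_0,L_1]$, and $\|H\|\le L_1$ with probability tending to one. So (16) transfers the first bound to $\phi_H$ on $(\theta_0,\infty)$. ∎

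### B.3 Law of the decision function

*Proof of Theorem 4.2.* (a) By Lemmas 3.3 and B.1, Lemma B.2 applies with $\phi=\bar\phi$. Take $\theta_0=\varepsilon$. Since $\Delta\Delta^\top\preceq H/\gamma$,
$$\frac1K\|(P-f_{t,\varepsilon}(H))\Delta\|_F^2\le\frac1{\gamma K}\sum_j\lambda_j\big(1_{j\le r}-f_{t,\varepsilon}(\lambda_j)\big)^2\lesssim\varepsilon+o_{\mathbb P}(1).$$
The left side is $O_*(1)$, so its expectation is $O(\varepsilon)+o(1)$. By (14) and Lemma B.2, replacing $f_{t,\varepsilon}$ by $1_{(t,\infty)}$ changes the deterministic terms in (15) by $O(\sqrt\varepsilon)$ on average over $k$. Letting $\varepsilon\to0$ after $n\to\infty$, we obtain (15) with $P$ in place of $f(H)$ and with $f=1_{(t,\infty)}$ in the centerings.

Put $a_k=\Upsilon^\top w_k$ and $\bar a_k=\Upsilon^\top\bar w_k$, and recall that $\Upsilon\Upsilon^\top=C_{11}$. Use (1) and (15), with $b_k=C_{11}W_0^\top e_k$ for the cross term in $\|a_k\|^2$. This gives
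$$\frac1K\sum_k\mathbb E\Big[\|a_k-\bar a_k\|_\infty+\big|\|a_k\|^2-\|\bar a_k\|^2-\tau_k^2\big|\Big]\to0.$$
We have $\|a_k\|=O_*(1)$, and $\|\bar a_k\|,\tau_k\lesssim1$ by their construction as limits. Lemma A.2, applied conditionally on $W$, proves (a).

(b) If $r=K$, then $P=\bar P=I$. Otherwise, Lemma A.1(3), the bound $\|H-\bar H\|_F=O_*(K/\sqrt n)$ and the gap condition give $\|P-\bar P\|\to0$ in all moments. We may thus replace $\Delta^\top Pe_k$ by $\Delta^\top\bar Pe_k$. Lemma A.3 with $u=u'=\bar Pe_k$ verifies both hypotheses of Lemma A.2, uniformly in $k$. ∎

*Proof of Proposition 4.3.* The comparison laws contain an independent Gaussian summand whose variance is bounded below. Their densities are therefore uniformly bounded, and the corresponding Kolmogorov distances are $O(\sqrt{d_k})$. Conditioning on $y$ gives the stated formula. ∎

## C The case of equally aligned tasks

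Write $F\approx\tilde F$ if $\|F-\tilde F\|_F=o_{\mathbb P}(\sqrt K)$. This relation is preserved under multiplication by any matrix of operator norm $O_{\mathbb P}(1)$, including $P$. Since $C_{11}=I+MM^\top$ and $K=o(n)$, the quantities $\delta,\kappa,h$ converge to the values stated in Section 4.

### C.1 Test expectation and variance

Apply Lemma A.3 entrywise to the source problem, with zero base layer. There $\bar\Delta=\tilde M^\top/\lambda_R+o(1)$. With $\tilde m=\tilde s/\lambda_R$, we obtain $\tilde WM\approx bI$ and $\tilde W\tilde M\approx\tilde mI$. Subtracting $\tilde W\tilde M\tilde M^\top\tilde W^\top$ from the equivalent of $\tilde W(I+\tilde M\tilde M^\top)\tilde W^\top$ gives
$$\tilde W\tilde W^\top\approx\frac{\tilde m^2/\tilde s+(1-\tilde h)(1-\tilde m)^2}{\tilde h}\,I=qI.$$
In particular $W_0M\approx\alpha bI$ and $W_0C_{11}W_0^\top\approx\alpha^2(q+b^2)I$.

Now condition on $\tilde W$, whose norm is bounded by a constant with probability tending to one. The full-rank fit $W_1=W_0+\Delta$ has the equivalent
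$$\bar W_1=W_0+\bar\Delta=(M^\top+\kappa W_0)(C_{11}+\kappa I)^{-1}.$$
Splitting $\mathbb R^p$ into the range of $M$ and its orthogonal complement gives
$$\bar W_1M\approx m_\alpha I,\qquad\bar W_1\bar W_1^\top\approx q_\alpha I,\qquad q_\alpha=\frac{m_\alpha^2}s+\frac{\alpha^2\kappa^2(q-b^2/s)}{(1+\kappa)^2}.$$
Here $sq\ge b^2$, because $s\ge\beta^2\tilde s$. It follows that $\bar\Sigma\approx\frac{1-h}h\big((1-m_\alpha)^2+q_\alpha\big)I$. Lemma A.3 now gives $W_1M\approx m_\alpha I$ and $W_1C_{11}W_1^\top\approx\nu_\alpha I$, where
$$\nu_\alpha=m_\alpha^2+\frac{q_\alpha+(1-h)(1-m_\alpha)^2}{h}.\tag{17}$$
Expanding (17) in $\alpha$ gives $T_1,T_2,T_3$.

The same splitting shows that $W_0C_{11}W_1^\top$ is equivalent to a scalar matrix. It also shows that $H\approx\bar H\approx\chi(\alpha)I$ for a quadratic polynomial $\chi$. From $\bar H\succeq\frac\delta{1+\delta}C_{22}$,
$$\chi(\alpha)\ge\frac\delta{1+\delta}\big((1-\alpha b)^2+\alpha^2q\big).\tag{18}$$
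For $\eta>0$, this shows that $\chi$ is positive and non-constant.

By (1), $W=(I-P)W_0+PW_1$. Since $(I-P)P=0$, the cross terms vanish, and
$$WM\approx\alpha b(I-P)+m_\alpha P,\qquad WC_{11}W^\top\approx\alpha^2(q+b^2)(I-P)+\nu_\alpha P.\tag{19}$$

### C.2 The projection is spread over the outputs

**Lemma C.1.** *Under the hypotheses of Theorem 4.5, $\frac1K\sum_k\|Pe_k-\rho e_k\|_\infty\to0$ in probability.*

*Proof.* The case $r=K$ is immediate. Otherwise $K\to\infty$ and $\eta>0$, so $N\gtrsim n$. In this proof, expectations include the source data. Note that $\|\tilde W\|=O_*(1)$.

Removing a target sample gives, by the Sherman–Morrison formula,
$$H-H_{-i}=\tfrac1n\big(y_i^\circ y_i^{\circ\top}-c\,aa^\top\big),\qquad a=y_i^\circ-\Delta_{-i}x_i,\quad c\in(0,1].$$
Removing a source sample gives $\tilde W-\tilde W_{-i}=\frac cNa\,\tilde x_i^\top\tilde Q_{-i}$. Here $\tilde Q$ is the source ridge resolvent, $a=\tilde y_i-\tilde W_{-i}\tilde x_i$ and $c\in(0,1]$. With $d=S_{11}\tilde Q_{-i}\tilde x_i$, it follows that
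$$H-H_{-i}=-\frac{\alpha c}N\big(a(\Delta_{-i}d)^\top+(\Delta_{-i}d)a^\top\big)+\frac{\alpha^2c^2\,d^\top Qd}{N^2}\,aa^\top.$$

In both cases $E:=H-H_{-i}=ZE_0Z^\top/n'$, where $n'\in\{n,N\}$ and $E_0=O_*(1)$ is $2\times2$. Each column of $Z$ is a linear image of the removed sample, under a map of norm $O_*(1)$ that is independent of that sample. For $R=(\zeta-H)^{-1}$, use
$$R-R_{-i}=R_{-i}ER_{-i}+R_{-i}ERER_{-i}.$$
We have $Z^\top R_{-i}e_k=O_*(1/v)$ and $\|Z\|=O_*(\sqrt K)$. For $v\ge\varepsilon\sigma$, each entry of $R-R_{-i}$ is therefore $O_*(1/(n'v^2))$. By Lemma A.1(2), each entry of $R-\mathbb ER$ is $O_*(1/(\sqrt n\,v^2))$. Integrating in (6), we find for $F=f_{\theta,\varepsilon}(H)$ and fixed $\varepsilon$, uniformly in $\theta$,
$$(F-\mathbb EF)_{kj}=O_*(K^{-1/2}).\tag{20}$$

Let $O$ be a signed permutation matrix of size $K$. The matrices $(\tilde M,M)$ and $(\tilde MO,MO)$ have the same Gram matrix, so an orthogonal matrix $O_p$ maps the first to the second. The map $(x,y)\mapsto(O_px,Oy)$ preserves both data distributions and sends $H$ to $OHO^\top$. Hence $\mathbb EF$ is a scalar matrix.

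Let $\phi$ be the average of $\bar\phi$ over $\tilde W$, conditionally on $\|\tilde W\|$ being below a large constant. It inherits the density bound. Lemma B.1 holds along every sequence of bounded base layers, hence uniformly over them. Together with (20), this verifies the hypotheses of Lemma B.2 for $\phi$.

Apply that lemma with $\theta_0=\chi(\alpha)/2$ and $F=f_{t,\varepsilon}(H)$. Since $H\approx\chi(\alpha)I$, only $o_{\mathbb P}(K)$ eigenvalues lie below $\theta_0$. Thus
$$\tfrac1K\|P-F\|_F^2\lesssim\varepsilon+o_{\mathbb P}(1).$$
Comparing traces gives $\mathbb EF=(\rho+O(\sqrt\varepsilon)+o(1))I$. By (20), $\mathbb E\|(F-\mathbb EF)e_k\|_4^4\lesssim_\varepsilon1/K$. The average in the lemma is therefore $O(\sqrt\varepsilon)+o_{\mathbb P}(1)$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 4.5.* Write
$$w_k^\top x=(WM)_{kk}\,y_k+\sum_{j\ne k}(WM)_{kj}\,y_j+w_k^\top z.$$
By (19) and Lemma C.1, the quantities $|(WM)_{kk}-m|$, $\max_{j\ne k}|(WM)_{kj}|$ and $|(WC_{11}W^\top)_{kk}-\nu|$ tend to zero in probability on average over $k$. They are $O_*(1)$, so the averages also converge in $L^1$. The last two terms of the display have total variance $(WC_{11}W^\top)_{kk}-(WM)_{kk}^2$, and Lemma A.1(4) gives their Gaussian approximation.

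The accuracy follows as in Proposition 4.3. For $\eta>0$, Jensen's inequality and (17) give $\nu-m^2\ge\rho(\nu_\alpha-m_\alpha^2)>0$. ∎

### C.3 Finding optimal $\alpha^\star$

*Proof of Theorem 4.6.* The accuracy is a strictly increasing function of $m/\sqrt\nu$. Write $m=\mathsf m_0+\alpha\mathsf m_1$ and $\nu=\mathsf v_0+2\alpha\mathsf v_1+\alpha^2\mathsf v_2$. Then
$$\nu^{3/2}\,\partial_\alpha\frac m{\sqrt\nu}=(\mathsf m_1\mathsf v_0-\mathsf m_0\mathsf v_1)-\alpha(\mathsf m_0\mathsf v_2-\mathsf m_1\mathsf v_1).$$
Using $(1-h)(1+\kappa)^2=\eta$ and $\lambda_Q=s+1+\kappa$, we have
$$b\kappa T_1-\tfrac s2T_2=bA_1,\qquad sT_3-\tfrac{b\kappa}2T_2=A_1',\qquad s(q+b^2)-\tfrac{b\lambda_Q}2T_2=A_0'.$$
Consequently
$$\nu^{3/2}\,\partial_\alpha\frac m{\sqrt\nu}=\frac\rho{\lambda_Q}\Big[b\big(\rho A_1+(1-\rho)A_0\big)-\alpha\big(\rho A_1'+(1-\rho)A_0'\big)\Big].$$
Both $A_0'$ and $A_1'$ are positive, since $sq\ge b^2$, $sq>0$ and $\eta>0$. The derivative is thus positive to the left of $\alpha^\star(\rho)$ and negative to its right. ∎

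*Proof of Proposition 4.7.* The number $\alpha^\star(1)$ has the sign of $b$. Since $\chi$ is a non-constant polynomial, there are $\alpha',\alpha''$ of that sign, arbitrarily close to $\alpha^\star(1)$, with $\chi(\alpha')>\chi(\alpha'')$. Give the first $r$ rows the scaling $\alpha'$ and the others $\alpha''$.

The computations of Section C.1 before (19) remain valid, with each scalar matrix replaced by the diagonal matrix of its values at the $\alpha_k$. In particular $H\approx\mathrm{diag}(\chi(\alpha_k))$. By Lemma A.1(3), $P\approx\mathrm{diag}(I_r,0)$.

Up to $\approx$, the first $r$ rows of $W$ are thus those of $W_1$, and the others are those of $W_0$. The Gaussian approximation in the proof of Theorem 4.5 gives the limiting accuracy
$$\rho\,\mathcal A(\alpha',1)+(1-\rho)\,\Phi(|b|/\sqrt q).$$
Continuity in $\alpha'$ completes the proof. ∎
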